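# The Price of Symmetry in Minimum Description Length Generalization Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalization error can be bounded by the Minimum Description Length (MDL) of the labels that an algorithm predicts on training and ghost samples, measured against a symmetric prior. Two symmetries are in use. Type-I priors are invariant under swaps within train–ghost pairs and lead to conditional mutual information (CMI). Type-II priors are invariant under all permutations and lead to PAC-MDL bounds. The second class is much smaller, and we ask how much longer it makes the description.

We show that the price is at most a factor of two, and that this constant is optimal. The result holds for every algorithm that ignores the order of its data, in expectation and with high probability, and for every balanced partition of the supersample. We then determine exactly which Rényi orders admit such a comparison. In particular, the worst-case description lengths can be $O(1)$ and $\Omega(n)$. Finally, we bound the difference of the two average lengths by a second moment of the code length divided by $n$, with a matching example. For a fixed VC class, the difference therefore tends to zero.

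## 1 Introduction

Many generalization bounds hide the training set inside a larger supersample and measure how much the output of the algorithm reveals about its position. The set can be hidden in several ways, and each gives a different complexity measure.

**Paired symmetry and CMI.** One way is to pair each training sample with a ghost sample and forget the order within each pair. This gives the almost exchangeable priors of Audibert [1]. The divergence to the best such prior is the CMI of Steinke and Zakynthinou [2], as explained in [3]. Versions for predictions appear in [4], and versions for Rényi information and maximal leakage in [5].

**Full symmetry and PAC-MDL.** Another way is to forget the order of the whole supersample. This is done in the compression game of Blum and Langford [6], in Catoni's exchangeable priors [7], and in leave-one-out CMI [8, 9]. Between the two lie constructions with larger blocks [10]. These were recently unified by Lu, Frey, Kuijper and Zhu [11], who derive bounds from the information in individual blocks.

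**Comparing the two.** Sefidgaran, Zaidi and Krasnowski [12] call these symmetries type I and type II, and apply both to the predicted labels. Denote the resulting description lengths by $R_{\rm I}$ and $R_{\rm II}$. Their Theorems 1 and 3 bound the expected generalization error, for $n\ge10$, by

$$\sqrt{2R_{\rm I}/n}\qquad\text{and}\qquad\sqrt{(R_{\rm II}+\log n)/n}.\tag{1}$$

They note that the second bound is better once the divergence term exceeds $\log n$. This comparison treats the two divergences as equal, although they are infima over different classes. Inclusion of the classes gives $R_{\rm I}\le R_{\rm II}$. We know of no earlier constant-factor bound in the other direction. The pairing carries about $n$ bits on the position of the training set, so a type-I prior could conceivably do far better.

**Contributions.**

- We prove $R_{\rm II}\le2R_{\rm I}$, with optimal constant (Theorem 1). The proof converts any type-I prior into a type-II prior, without knowledge of the algorithm or the data distribution. It gives tail bounds too, and covers the partitions of [10, 11].
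- The type-I length of Rényi order $\beta$ controls the type-II length of order $\alpha$ if and only if $2/\alpha\ge1+1/\beta$ (Theorem 2).
- If the outputs can be described with $t\ge1$ nats, then $R_{\rm II}-R_{\rm I}=O(t^2/n)$. A second-moment condition suffices, and the rate is optimal (Theorem 3).
- For large blocks of size $b$, the factor two becomes $1+(1+o(1))/\log b$, up to an additive logarithmic term (Theorem 4).

**Notation.** Logarithms are natural, $[n]=\{1,\dots,n\}$, $u_+=\max(u,0)$, and $h_b$ is the binary entropy. The Rényi divergence of order $\alpha\in[1,\infty]$ is $D_\alpha$, with $D_1=D_{KL}$. The letter $C$ denotes absolute constants that may change from line to line. All spaces are standard Borel.

**Problem setup.** Let $n,m\ge1$ and $N=n+m$, and let $Z_i=(X_i,Y_i)$, $i\in[N]$, be i.i.d. with law $\mu$. A possibly stochastic algorithm picks a model $W$ from the samples indexed by $T_0=[n]$. The other $m$ samples are ghost samples.

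The *output* $V$ is the vector of predicted labels, latent variables or losses on all $N$ samples, or else $W$ itself. The *side information* $\Sigma$ is one of $Y^N$, $X^N$ and $Z^N$. The quantities in (1) use $V=\hat Y^{2n}$ and $\Sigma=Y^{2n}$, while CMI uses $V=W$ and $\Sigma=Z^{2n}$. Let $P$ be the law of $O=(\Sigma,V)$. A permutation $\tau$ acts on $O$ by moving coordinate $i$ to position $\tau(i)$, and it fixes $W$.

We assume that the algorithm ignores the order of its training samples. Then $\tau P$ depends only on $T=\tau T_0$. We denote it by $P_T$, since it is the law of $O$ when training on the samples indexed by $T$. Any algorithm satisfies the assumption after shuffling its input. Shuffling preserves the expected risks. It also averages $P$ over permutations of the pairs, so by convexity it does not increase $R_{\rm I}$.

**Definition 1 (Symmetric priors).** A set $T\subset[N]$ is *compatible* with a partition $\mathcal B$ of $[N]$ if $|T\cap B|=|B|n/N$ for every block $B$. The partition is *balanced* if $T_0$ is compatible with it. A prior $Q(v|\sigma)$ is *$\mathcal B$-symmetric* if it is unchanged when $v$ and $\sigma$ are permuted together by any permutation that maps each block to itself.

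- **Type I:** $m=n$ and the blocks are $\{i,i+n\}$, $i\in[n]$.
- **Type II:** there is a single block.

We identify a prior with the joint law $P_\Sigma Q$. For balanced $\mathcal B$, define

$$R^\alpha_{\mathcal B}=\inf_{Q\ \mathcal B\text{-symmetric}}D_\alpha(P\|Q),\qquad R_{\mathcal B}=R^1_{\mathcal B}.$$

Let $P_{\mathcal B}$ be the average of $P_T$ over compatible $T$, and let $\bar P$ be the average over all $n$-sets. For a $\mathcal B$-symmetric $Q$, the divergence $D_{KL}(P_T\|Q)$ is the same for all compatible $T$. Averaging over $T$ gives $D_{KL}(P\|Q)=D_{KL}(P\|P_{\mathcal B})+D_{KL}(P_{\mathcal B}\|Q)$. Hence

$$R_{\mathcal B}=D_{KL}(P\|P_{\mathcal B})=I(T;V|\Sigma),\qquad R_{\rm II}-R_{\mathcal B}=D_{KL}(P_{\mathcal B}\|\bar P),\tag{2}$$

where in the mutual information the training set $T$ is uniform among the compatible sets.

## 2 Description lengths under partial and full symmetry

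### 2.1 A factor of two

For a prior $Q$, let $\bar Q=\frac1{N!}\sum_\tau\tau Q$. This is a type-II prior. We measure the cost of a prior on a single draw by either of

$$\imath(Q)=\log\frac{dP}{dQ}(O),\qquad \Delta(Q)=D_{KL}\big(P_{V|Z^N,W}\,\big\|\,Q(\cdot|\Sigma)\big).$$

The first has mean $D_{KL}(P\|Q)$. The second appears in the tail bounds of [12]. For deterministic predictors it is the ideal code length $-\log Q(V|\Sigma)$.

**Theorem 1.** *Let $\mathcal B$ be balanced.*

**i.** *Let $Q$ be $\mathcal B$-symmetric, let $\Lambda$ be either $\imath$ or $\Delta$, and suppose that $\Lambda(Q)$ is almost surely finite. There is a coupling of a copy $\bar\Lambda$ of $\Lambda(\bar Q)$ with two copies $\Lambda_1,\Lambda_2$ of $\Lambda(Q)$ such that*

$$\mathbb E\big[e^{\bar\Lambda-\Lambda_1-\Lambda_2}\big]\le1.\tag{3}$$

*Consequently $\mathbb E\Lambda(\bar Q)\le2\,\mathbb E\Lambda(Q)$, and for all $t\in\mathbb R$ and $\delta>0$,*

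$$\mathbb P\big(\Lambda(\bar Q)>2t+\log(1/\delta)\big)\le2\,\mathbb P\big(\Lambda(Q)>t\big)+\delta.$$

**ii.** $\;R_{\mathcal B}\le R_{\rm II}\le2R_{\mathcal B}$.

**iii.** *For $m=n$ and every $r\in(0,n\log2]$, there is a learning problem and an algorithm with $R_{\rm I}=r$ and $R_{\rm II}\ge\big(2-\frac{\log_2(4n)}{2n}\big)r$.*

Parts i and ii are proved in Appendix B.2. All lower bounds are derived in Section 4.

**Relation to PAC-MDL.** In the game of [6], the receiver sees the unlabeled supersample in an order that hides the training set. Take $\Sigma=X^{2n}$ and $\Lambda=\Delta$. Part i says that telling the receiver the pairing saves at most half of the expected ideal message length. The same prior $\bar Q$ achieves this for all distributions and algorithms.

**Relation to CMI.** By (2), for fixed $n$ and $m$ the joint CMI depends on the balanced partition by at most a factor of two. Moreover, deleting ghost coordinates turns $\bar P$ into a type-II prior for a smaller supersample. By data processing, $R_{\rm II}$ is therefore nondecreasing in $m$. So every leave-$m$-out CMI with $m\le n$, including leave-one-out CMI, is at most twice the standard CMI.

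**Relation to VC dimension.** For a binary class of VC dimension $d\le n$, the Sauer–Shelah lemma gives $R_{\rm II}\le d\log(2en/d)$. Hanneke and Wang [13] construct a learner whose loss vector has CMI $O(d)$, and whose expected training error is $O(d/n)$, under every realizable distribution. Given binary labels, losses and predictions determine each other. Part ii thus gives $R_{\rm II}=O(d)$ for the predicted labels of this learner when $\Sigma=Z^{2n}$. By data processing, the same holds when $\Sigma=Y^{2n}$.

### 2.2 Rényi and worst-case description lengths

Higher Rényi orders penalize rare long descriptions. At $\alpha=\infty$ one obtains the conditional maximal leakage. For these measures the comparison can fail completely.

**Theorem 2.** *Let $\alpha,\beta\in[1,\infty]$.*

**i.** *If $2/\alpha\ge1+1/\beta$, then $R^\alpha_{\rm II}\le2R^\beta_{\mathcal B}$ for every balanced $\mathcal B$.*

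**ii.** *Otherwise, with $m=n\to\infty$, there are algorithms with $R^\beta_{\rm I}=O(1)$ and $R^\alpha_{\rm II}=\Omega(n)$. The implied constants depend on $\alpha$ and $\beta$.*

Part i is proved in Appendix B.3. Thus order one is the only order at which the two symmetries are equivalent. A worst-case type-I guarantee controls the type-II length up to order two and no further.

## 3 When the factor of two can be reduced

### 3.1 Compressible outputs

The example behind Theorem 1.iii occasionally needs a description of length proportional to $n$. The next result shows that long descriptions are necessary for the two symmetries to differ appreciably.

**Theorem 3.** *Let $m=n$. For every type-I prior $Q$,*

$$R_{\rm II}-R_{\rm I}\le\frac Cn\Big(\mathbb E[\imath(Q)]+\mathbb E\big[\imath(Q)_+^2\big]\Big).$$

*Conversely, let $p\in(0,1]$ and let $2\le k\le n$ be an integer. There is an algorithm for which the optimal type-I prior has $\imath(Q)=k\log2$ with probability $p$ and $\imath(Q)=0$ otherwise, and for which the reverse inequality holds with $C=1/8$.*

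The upper bound is proved in Appendix B.4.

Suppose that the algorithm picks classifiers from a class of VC dimension $d\le n$. Let $Q$ be uniform on the labelings that the class induces on $X^{2n}$, averaged over $X^{2n}$ given $\Sigma$. Then $\imath(Q)\le d\log(2en/d)$, and so

$$0\le R_{\rm II}-R_{\rm I}\le C\,\frac{d^2\log^2(2en/d)}{n}.$$

The difference tends to zero, although both lengths may diverge.

We can now compare the optimized bounds in (1). By Theorem 1, the second is always at most $\sqrt{(2R_{\rm I}+\log n)/n}$. By Theorem 3, it beats the first by a factor tending to $\sqrt2$ whenever $\log n=o(R_{\rm I})$ and the optimal type-I prior satisfies $\mathbb E[\imath(Q)_+^2]=o(nR_{\rm I})$.

### 3.2 Larger blocks

**Theorem 4.** *Let $\mathcal B$ be balanced and let $c=\min_{B\in\mathcal B}\frac{\log(|B|!)}{|B|\log|B|}$. Then*

$$c\,R_{\rm II}\le R_{\mathcal B}+4\log(N+1)+1.$$

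The proof is in Appendix B.5. For blocks of size $b\to\infty$, the factor $1/c$ equals $1+(1+o(1))/\log b$. The next section shows that this expansion is attained.

## 4 Extremal examples

One family of algorithms gives all the lower bounds. Let $X$ be uniform on $[0,1]$, let the label be $Y=1$, and let $V$ be the vector of predicted labels. With probability $1-p$, the algorithm $\mathcal A_{p,k}$ outputs the constant classifier $1$. With probability $p$, it picks $k\in[n]$ training points uniformly at random, predicts $1$ on them, and predicts $2$ everywhere else.

**Proposition 1.** *Let $\Gamma_{\rm I}=2^k$ and $\Gamma_{\rm II}=\binom Nk/\binom nk$. For $k=n$ and any balanced $\mathcal B$, let $\Gamma_{\mathcal B}$ be the number of compatible sets. In each case, $\imath(P_{\mathcal B})$ equals $\log\Gamma_{\mathcal B}$ with probability $p$ and is zero otherwise. Moreover, for $\alpha>1$ and $\bar\alpha=1-1/\alpha$,*

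$$R_{\mathcal B}=p\log\Gamma_{\mathcal B},\qquad R^\alpha_{\mathcal B}=\frac1{\bar\alpha}\log\big(1-p+p\,\Gamma_{\mathcal B}^{\bar\alpha}\big).$$

The proposition is proved in Appendix B.6.

**Theorem 1.iii.** Take $k=n$ and $p=r/(n\log2)$, and use $\binom{2n}n\ge4^n/(2\sqrt n)$.

**Theorem 2.ii.** With $\bar\beta=1-1/\beta$, the hypothesis reads $\bar\beta<2\bar\alpha$. Since $R^\beta_{\rm I}$ is nondecreasing in $\beta$, we may assume $\bar\beta>0$. Take $k=n$ and $p=2^{-\bar\beta n}$. Then

$$R^\beta_{\rm I}\le\frac{\log2}{\bar\beta},\qquad R^\alpha_{\rm II}\ge\Big(2-\frac{\bar\beta}{\bar\alpha}\Big)n\log2-\log(2\sqrt n).$$

**Converse in Theorem 3.** For $k\ge2$ we have $\mathbb E[\imath]+\mathbb E[\imath_+^2]\le pk^2$. On the other hand,

$$R_{\rm II}-R_{\rm I}=p\sum_{i=0}^{k-1}\log\frac{2n-i}{2n-2i}\ge p\sum_{i=0}^{k-1}\frac i{2n}\ge\frac{pk^2}{8n}.$$

**Sharpness of Theorem 4.** Take $n$ blocks of size $b$ with one training point each, as in [10]. For $\mathcal A_{1,n}$, as $n\to\infty$,

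$$\frac{R_{\rm II}}{R_{\mathcal B}}=\frac{\log\binom{bn}n}{n\log b}\longrightarrow1+\frac{(b-1)\log\frac b{b-1}}{\log b}.$$

The last numerator tends to one as $b\to\infty$.

# Appendices

Appendix A credits the techniques we borrow and lists open questions. Appendix B contains the proofs.

## A Related techniques and future directions

Lemma 1 below is classical. For pairs, it is the step that makes Beneš networks rearrangeable [14]. Our contribution is to use it to couple two independent symmetrizations. The use of hypercontractivity to control a short message against a random matching goes back to [16]. Theorem 3 needs a version for perfect matchings on the balanced slice that stays proportional to the information when this is small. Theorem 4 combines a standard second-moment overlap computation with an inequality from [18].

Three questions remain open. We locate the best constant for type I at a given $n$ only within $O(\log n/n)$. We do not know whether the additive term in Theorem 4 is needed. Finally, our results do not cover the type-III priors of [12], which may depend on the encoder.

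## B Proofs

### B.1 General proof techniques

**Lemma 1.** *Any two permuted copies of a balanced partition have a common compatible set.*

*Proof.* Form a bipartite multigraph whose vertices are the blocks of the two partitions. Each $i\in[N]$ is an edge joining the two blocks that contain it. Consider the vectors $x\in[0,1]^N$ with $\sum_{i\in B}x_i=|B|n/N$ at every vertex $B$. This polytope contains the constant vector $n/N$. The right-hand sides are integers, and the incidence matrix of a bipartite multigraph is totally unimodular. Hence the polytope has an integral vertex [15], which is the indicator of the required set. ∎

For pairs, the lemma says that the union of two perfect matchings is bipartite. The idea of Theorem 1 is to draw two *independent* pairings $M_1,M_2$ first, and then train on a uniformly chosen set $T$ compatible with both. Independence gives

$$R_{\rm II}=I(T;O)\ge I(M_1,M_2;O)\ge I(M_1;O)+I(M_2;O)=2(R_{\rm II}-R_{\rm I}).$$

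Appendix B.2 proves a stronger form of this inequality.

For Theorems 3 and 4, let $M$ be a uniformly permuted copy of $\mathcal B$, and let $T$ be uniform among the sets compatible with $M$. Then $T$ is a uniform $n$-set. Define

$$(\mathsf Kh)(M)=\mathbb E[h(T)\mid M],\qquad f_o(T)=\frac{dP_T}{d\bar P}(o).$$

For $\bar P$-almost every $o$, we have $\mathbb Ef_o=1$ and $\mathsf Kf_o(M)=\frac{dP_M}{d\bar P}(o)$. By (2) and symmetry,

$$\begin{aligned}R_{\rm II}-R_{\mathcal B}&=\int\mathbb E[\mathsf Kf_o\log\mathsf Kf_o]\,d\bar P(o),\\ R_{\rm II}&=\int\mathbb E[f_o\log f_o]\,d\bar P(o),\\ \mathbb E[\imath(\bar P)_+^2]&=\int\mathbb E[f_o(\log f_o)_+^2]\,d\bar P(o).\end{aligned}\tag{4}$$

### B.2 Proof of Theorem 1, parts i and ii

Let $\Pi_1,\Pi_2$ be independent uniform permutations. By Lemma 1, choose a set $T=T(\Pi_1,\Pi_2)$ compatible with both $\Pi_1\mathcal B$ and $\Pi_2\mathcal B$. Draw $Z^N$ independently, train on the samples indexed by $T$, and generate $O$. Put $Q_i=\Pi_iQ$. Let $\Lambda_1,\Lambda_2,\bar\Lambda$ be the costs of $Q_1,Q_2,\bar Q$ in this experiment, with $P_T$ in place of $P$.

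*The marginals.* Condition on $(\Pi_1,\Pi_2)$. The set $\Pi_i^{-1}T$ is compatible with $\mathcal B$, so it equals $g_iT_0$ for a permutation $g_i$ that maps each block to itself. The permutation $\Pi_ig_i$ sends $T_0$ to $T$, sends $Q$ to $Q_i$, and fixes $\bar Q$. Relabeling the samples by it shows that $\Lambda_i$ has the law of $\Lambda(Q)$ and that $\bar\Lambda$ has the law of $\Lambda(\bar Q)$. The latter is finite because $\bar Q\ge Q/N!$.

*The exponential moment.* Let $r_i=dQ_i/d\bar Q$. At $\bar Q$-almost every point, $r_1$ and $r_2$ are independent random variables with mean one. Hence

$$\mathbb E\int r_1r_2\,d\bar Q=1.\tag{5}$$

Suppose that $\Lambda=\imath$, and let $u=dP_T/d\bar Q$. Then $e^{\bar\Lambda-\Lambda_1-\Lambda_2}=(r_1r_2/u)(O)$. Its expectation given $(\Pi_1,\Pi_2)$ is $\int_{u>0}r_1r_2\,d\bar Q$, so (5) gives (3).

Suppose that $\Lambda=\Delta$, and let $u$ be the density of $P_{V|Z^N,W}$ with respect to $\bar Q(\cdot|\Sigma)$. By Jensen's inequality,

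$$\bar\Lambda-\Lambda_1-\Lambda_2=\int u\log\frac{r_1r_2}u\,d\bar Q(\cdot|\Sigma)\le\log\int r_1r_2\,d\bar Q(\cdot|\Sigma).$$

Since $\Sigma$ is independent of $(\Pi_1,\Pi_2)$, (5) again gives (3).

The bound in expectation follows from (3) by Jensen's inequality. The tail bound follows by Markov's inequality and a union bound. For part ii, take $Q=P_{\mathcal B}$, so that $\bar Q=\bar P$, and use (2). ∎

### B.3 Proof of Theorem 2, part i

By monotonicity in $\beta$, it suffices to prove $D_\alpha(P\|\bar Q)\le2D_\beta(P\|Q)$ for $\alpha\in[1,2]$ and $\beta=\alpha/(2-\alpha)$. We may assume that the right side is finite. The case $\alpha=1$ is Theorem 1.

Use (3) with $\Lambda=\imath$, and put $\zeta=\bar\Lambda-\Lambda_1-\Lambda_2$. For $\alpha=2$ we get $\mathbb Ee^{\bar\Lambda}\le e^{2D_\infty(P\|Q)}\mathbb Ee^\zeta$, which proves the claim. For $s=\alpha-1\in(0,1)$, apply Hölder's inequality with exponents $\frac1s,\frac2{1-s},\frac2{1-s}$:

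$$\mathbb Ee^{s\bar\Lambda}=\mathbb E\big[e^{s\zeta}e^{s\Lambda_1}e^{s\Lambda_2}\big]\le\Big(\mathbb Ee^{\frac{2s}{1-s}\imath(Q)}\Big)^{1-s}=e^{2sD_\beta(P\|Q)}.$$

The last step uses $\beta-1=2s/(1-s)$. The left side is $e^{sD_\alpha(P\|\bar Q)}$. ∎

### B.4 Proof of the upper bound in Theorem 3

Here $M$ is a uniform perfect matching of $[2n]$. Let $\varphi(u)=|u|\log(1+|u|)$.

**Lemma 2.** *Let $h$ be a real function on the $n$-subsets of $[2n]$, with mean $a$.*

*(a) $\operatorname{Var}(\mathsf Kh)\le\frac Cn\mathbb Eh^2$.*

*(b) If $0\le h\le e^t$, $t\ge1$ and $a\le1$, then $\mathbb E\varphi(\mathsf Kh-a)\le Cat^2/n$.*

*Proof.* Identify $n$-sets with vectors in $\{\pm1\}^{2n}$ of sum zero, and let $x,x'$ be independent and uniform among these. Put $\hat h(A)=\mathbb E[h(x)\prod_{i\in A}x_i]$. For $|\rho|\le1$, define

$$k_\rho(x,y)=\prod_i(1+\rho x_iy_i),\qquad \Phi(\rho)=\mathbb E[h(x)h(x')k_\rho(x,x')]=\sum_A\rho^{|A|}\hat h(A)^2.$$

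Let $\Psi(\rho)$ be the part of this sum over nonempty sets $A$ of even size.

**Step 1: an integral representation.** There are $n!\binom{2n}n2^{-n}$ perfect matchings, each with $2^n$ compatible sets. Two balanced vectors at Hamming distance $2j$ are both compatible with exactly $j!(n-j)!$ matchings. Therefore

$$\mathbb E(\mathsf Kh)^2=\mathbb E[h(x)h(x')\kappa(x,x')],\qquad\kappa=\frac{\binom{2n}n}{2^n\binom nj}.$$

In the identity $\binom nj^{-1}=(n+1)\int_0^1s^j(1-s)^{n-j}ds$, substitute $s=\frac{(1-\rho)^2}{2(1+\rho^2)}$. Then $1-s=\frac{(1+\rho)^2}{2(1+\rho^2)}$ and $|ds|=\frac{1-\rho^2}{(1+\rho^2)^2}d\rho$. Since $k_\rho(x,x')=(1-\rho)^{2j}(1+\rho)^{2n-2j}$, we obtain

$$\kappa=\int_{-1}^1w(\rho)k_\rho\,d\rho,\qquad w(\rho)=(n+1)\frac{\binom{2n}n}{4^n}\,\frac{1-\rho^2}{(1+\rho^2)^{n+2}}.$$

As $w$ is even, $\mathbb E(\mathsf Kh)^2=\int w\,(a^2+\Psi)$. The case $h\equiv1$ shows that $\int w\le1$. Hence

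$$\operatorname{Var}(\mathsf Kh)\le\int w\,\Psi.\tag{6}$$

Let $G\sim\mathcal N(0,1/n)$. Extended by zero outside $[-1,1]$, the function $w(\rho)e^{n\rho^2/2}$ is nonincreasing in $|\rho|$. Chebyshev's association inequality therefore gives

$$\int wF\le\mathbb EF(G)\tag{7}$$

whenever $F\ge0$ is a nondecreasing function of $|\rho|$.

**Step 2: smoothing.** We claim that for $|\theta|<1$ and every $y\in\{\pm1\}^{2n}$,

$$\mathbb E\,k_\theta(x,y)\le\sqrt{\pi/(1-\theta^2)}.\tag{8}$$

The left side equals $4^n\binom{2n}n^{-1}\mathbb P(\sum_i\xi_i=0)$, where the $\xi_i$ are independent signs with means $\theta y_i$. By Fourier inversion and the bound $|\sin u|\ge2|u|/\pi$ on $[-\pi/2,\pi/2]$,

$$\mathbb P\Big(\sum_i\xi_i=0\Big)\le\frac1\pi\int_{-\pi/2}^{\pi/2}\big(1-(1-\theta^2)\sin^2u\big)^ndu\le\frac{\sqrt\pi}{2\sqrt{n(1-\theta^2)}}.$$

Together with $4^n/\binom{2n}n\le2\sqrt n$, this proves (8).

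Since $k_\theta\ge0$ and $2h(x)h(x')\le h(x)^2+h(x')^2$, it follows that

$$\Psi(\rho)\le\Phi(|\rho|)\le\sqrt{\pi/(1-\rho^2)}\;\mathbb Eh^2.$$

In particular,

$$\int_{|\rho|>1/2}w\,\Psi\le2(n+1)(4/5)^n\,\mathbb Eh^2.\tag{9}$$

**Step 3: part (a).** For $|\rho|\le1/2$ we have $\Psi(\rho)\le4\rho^2\Phi(1/2)\le9\rho^2\mathbb Eh^2$. Now combine (6), (7) and (9).

**Step 4: part (b).** We may assume $a>0$. Put $U=\mathsf Kh-a$, so that $\mathbb E|U|\le2a$ and $|U|\le e^t$. If $t\ge n/10$, then $\mathbb E\varphi(U)\le4at\le40at^2/n$. So let $t<n/10$.

On the full cube, define $g(y)=\mathbb E[h(x)k_{1/\sqrt2}(x,y)]$. Its Fourier coefficients are $\hat g(A)=2^{-|A|/2}\hat h(A)$, and its mean is $a$. By (8), $0\le g\le\sqrt{2\pi}\,e^t\le e^{2t}$. Bonami's inequality [17] states that $\sum_A\eta^{|A|}\hat g(A)^2\le\|g\|_{1+\eta}^2$ for $\eta\in[0,1]$. For $0\le\rho\le1/2$, taking $\eta=2\rho$ and using $a\le1$ gives

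$$\Phi(\rho)\le\big(ae^{4\rho t}\big)^{2/(1+2\rho)}\le ae^{8\rho t}.$$

Let $|\rho|\le1/2$ and $u=8|\rho|t$. If $u\le1$, then $\Psi(\rho)\le u^2\Phi(1/(8t))\le eau^2$. If $u\ge1$, then $\Psi(\rho)\le ae^u$. In both cases $\Psi(\rho)\le a(\cosh3u-1)$. Using (6), (7), (9) and $\mathbb Eh^2\le ae^{n/10}$, we get

$$\mathbb EU^2\le a\big(e^{288t^2/n}-1\big)+2a(n+1)\big(\tfrac45e^{1/10}\big)^n\le a\big(e^{Ct^2/n}-1\big).$$

The last step holds because $\frac45e^{1/10}<1$ and $t\ge1$.

Finally, apply Jensen's inequality under the weight $|U|$. Since $s\mapsto s\log(1+\mathbb EU^2/s)$ is nondecreasing,

$$\mathbb E\varphi(U)\le\mathbb E|U|\,\log\Big(1+\frac{\mathbb EU^2}{\mathbb E|U|}\Big)\le2a\log\Big(1+\frac{\mathbb EU^2}{2a}\Big)\le\frac{Cat^2}n.\qquad∎$$

**Lemma 3.** *If $f\ge0$ and $\mathbb Ef=1$, then*

$$\mathbb E[\mathsf Kf\log\mathsf Kf]\le\frac Cn\Big(\mathbb E[f\log f]+\mathbb E[f(\log f)_+^2]\Big).$$

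*Proof.* Write $f-1=\sum_{l\ge0}h_l$, where

$$h_0=(f-1)\mathbf 1_{\{f\le e\}},\qquad h_l=(f-1)\mathbf 1_{\{e^l<f\le e^{l+1}\}}\quad(l\ge1).$$

Let $a_l=\mathbb Eh_l$. Then $\sum_{l\ge0}a_l=0$ and $\sum_{l\ge1}a_l\le1$. Put $\theta_0=1$ and $\theta_l=a_l+2^{-l}$ for $l\ge1$, so that $\sum_l\theta_l\in[2,3]$.

The function $\varphi$ is convex and satisfies $\varphi(\lambda u)\le\lambda^2\varphi(u)$ for $\lambda\ge1$. Also, $(1+u)\log(1+u)-u\le2\varphi(u)$ for $u\ge-1$. Hence

$$\mathbb E[\mathsf Kf\log\mathsf Kf]\le2\,\mathbb E\varphi(\mathsf Kf-1)\le6\sum_{l\ge0}\theta_l\,\mathbb E\varphi\Big(\frac{\mathsf Kh_l-a_l}{\theta_l}\Big).$$

For $l=0$, use $\varphi(u)\le u^2$ and Lemma 2(a). Taylor's theorem gives $h_0^2\le2e(f\log f-f+1)$, so this term is at most $\frac Cn\mathbb E[f\log f]$.

For $l\ge1$, the function $h_l/\theta_l$ is nonnegative, has mean at most one, and is bounded by $2^le^{l+1}\le e^{3l}$. By Lemma 2(b), the $l$-th term is at most $Ca_ll^2/n$. The lemma follows since $\sum_{l\ge1}a_ll^2\le\mathbb E[f(\log f)_+^2]$. ∎

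*Proof of the upper bound.* Let $D=\mathbb E[\imath(Q)]$, which we may assume finite. Lemma 3 and (4) give

$$R_{\rm II}-R_{\rm I}\le\frac Cn\Big(R_{\rm II}+\mathbb E[\imath(\bar P)_+^2]\Big),$$

and $R_{\rm II}\le2D$ by Theorem 1. It remains to bound the second moment.

Let $\zeta=\bar\Lambda-\Lambda_1-\Lambda_2$ be as in (3), with $\Lambda=\imath$. Then $\mathbb Ee^\zeta\le1$ and $-\mathbb E\zeta\le2D$. Next let

$$\xi=\imath(\bar P)-\imath(\bar Q)=-\log\frac{d\bar P}{d\bar Q}(O).$$

This function of $O$ is permutation invariant, so it has the same law under $P$ as under $\bar P$. Thus $\mathbb Ee^\xi\le1$. Also, $-\mathbb E\xi\le D_{KL}(P\|\bar Q)\le2D$.

The inequality $u_+^2\le2(e^u-1-u)$ now shows that $\mathbb E\zeta_+^2$ and $\mathbb E\xi_+^2$ are at most $4D$. By Minkowski's inequality,

$$\|\imath(\bar P)_+\|_2\le\|\imath(\bar Q)_+\|_2+2\sqrt D\le2\|\imath(Q)_+\|_2+4\sqrt D.\qquad∎$$

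### B.5 Proof of Theorem 4

We use the following inequality of Bristiel and Caputo, which is the case $\ell=b-1$ of [18, Theorem 1.9] and is trivial for $b=2$. If $\nu$ is a law on the permutations of $[b]$, with coordinate marginals $\nu_i$, then

$$D_{KL}(\nu\|\mathrm{Unif})\ge\frac{\log b!}{b\log b}\sum_{i=1}^bD_{KL}(\nu_i\|\mathrm{Unif}).\tag{10}$$

The analogous inequality holds for a random $r$-subset of $[b]$ and its membership indicators, compared with $\mathrm{Bern}(r/b)$. To see this, lift the subset to a uniform permutation that maps it onto $[r]$. This preserves the left side, and data processing applies on the right.

**Step 1: overlaps.** Given $M$, let $T'$ be an independent copy of $T$, and let $\gamma_j=\mathbb P(|T\setminus T'|=j)$. Let $\omega_j=\binom nj\binom mj/\binom Nn$ be the same probability for two independent uniform $n$-sets. We claim that

$$\gamma_j\le(N+1)^2\omega_j^c.\tag{11}$$

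By symmetry, we may fix $M=\mathcal B$ and $T=T_0$. The law of $T'$ is then a product over blocks. Suppose that $\gamma_j>0$ and condition on $|T_0\setminus T'|=j$. The conditioned law has divergence $\log(1/\gamma_j)$ from the product law. Let $q_i$ be its inclusion probabilities, which sum to $n-j$ on $T_0$ and to $j$ off $T_0$. Superadditivity of divergence over blocks, (10) and concavity of $h_b$ give

$$\log\frac1{\gamma_j}\ge c\Big(Nh_b\big(\tfrac nN\big)-\sum_ih_b(q_i)\Big)\ge c\Big(Nh_b\big(\tfrac nN\big)-nh_b\big(\tfrac jn\big)-mh_b\big(\tfrac jm\big)\Big).$$

Now (11) follows from $e^{kh_b(j/k)}/(k+1)\le\binom kj\le e^{kh_b(j/k)}$ and $c\le1$.

**Step 2: layers.** Let $f\ge0$ with $\mathbb Ef=1$, so that $f\le e^N$. Put $f_0=f\mathbf 1_{\{f\le1\}}$ and $f_l=f\mathbf 1_{\{e^{l-1}<f\le e^l\}}$ for $l\in[N]$.

Given $T$ and $|T\setminus T'|=j$, the set $T'$ is uniform among the sets at that distance, by symmetry. The mean of $f_l$ over these sets is at most $\min(e^l,1/\omega_j)\le e^{(1-c)l}\omega_j^{-c}$. By (11),

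$$\mathbb E[\mathsf Kf_l(M)\mid T]=\mathbb E[f_l(T')\mid T]\le(N+1)^3e^{(1-c)l}.$$

Jensen's inequality then gives

$$\mathbb E[\mathsf Kf_l\log\mathsf Kf_l]=\mathbb E[f_l(T)\log\mathsf Kf_l(M)]\le\big((1-c)l+3\log(N+1)\big)\,\mathbb Ef_l.$$

For $N+1$ nonnegative numbers $u_l$ with sum $u$, we have $u\log u\le\sum_lu_l\log u_l+u\log(N+1)$. Moreover, $\sum_ll\,\mathbb Ef_l\le\mathbb E[f\log f]+2$, and $c\ge1/2$ because $b!\ge b^{b/2}$. Summing over $l$ therefore yields

$$\mathbb E[\mathsf Kf\log\mathsf Kf]\le(1-c)\,\mathbb E[f\log f]+4\log(N+1)+1.$$

Apply this to $f_o$ and use (4). ∎

### B.6 Proof of Proposition 1

The features are almost surely distinct. Hence, under $P_T$, the output $V$ is independent of $\Sigma$. With probability $1-p$ it is the all-ones vector. On the complementary event $E$, it marks a uniform $k$-subset of $T$.

Under $P_{\mathcal B}$ and given $E$, the marked set is uniform on a family of $\Gamma_{\mathcal B}\binom nk$ sets. These are the $k$-sets meeting each pair at most once for type I, all $k$-sets for type II, and the compatible sets when $k=n$. So $u_T=dP_T/dP_{\mathcal B}$ equals $1$ off $E$, and takes the values $0$ and $\Gamma_{\mathcal B}$ on $E$. This proves the claims on $\imath(P_{\mathcal B})$ and $R_{\mathcal B}$.

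The rest is Sibson's computation [19]. The mean of $u_T$ over compatible $T$ is one. Hence $u=(\mathbb E_Tu_T^\alpha)^{1/\alpha}$ equals $\Gamma_{\mathcal B}^{\bar\alpha}$ on $E$ and $1$ off $E$. Let $Q$ be $\mathcal B$-symmetric, and let $q$ be the density of its absolutely continuous part with respect to $P_{\mathcal B}$. For $\alpha<\infty$, symmetry and Hölder's inequality give

$$e^{(\alpha-1)D_\alpha(P\|Q)}=\int u^\alpha q^{1-\alpha}\,dP_{\mathcal B}\ge\Big(\int u\,dP_{\mathcal B}\Big)^\alpha.$$

Equality holds for $q=u/\int u\,dP_{\mathcal B}$. This defines a $\mathcal B$-symmetric prior, since $E$ is permutation invariant and independent of $\Sigma$.

For $\alpha=\infty$, take $u=\max_Tu_T$ and integrate the inequality $u\le e^{D_\infty(P\|Q)}q$. The same choice of $q$ gives equality. ∎
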